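\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\mV}{\overline{V}}
\newcommand{\rV}{\widehat{V}}
\newcommand{\malpha}{\overline{\alpha}}
\newcommand{\ralpha}{\widehat{\alpha}}
\newcommand{\rmu}{\widehat{\mu}}

\title{Prices are Enough for Mean-Field Planning:\\
A Short Proof of Near-Optimality for Restless Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the mean-field planning (MFP) policy for restless bandits with multiple
actions. Ghosh, Nagaraj, Jain and Tambe proved that, with $N$ arms, $K$ clusters,
state space $S$ and horizon $T$, its reward is within
$O(R_{\max}T^2\sqrt{K|S|N})$ of optimal, in expectation and with high probability.

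We give a short proof of their theorem. The plan made at one step is evaluated at
the dual prices of the next step. These prices lie between zero and the reward one
arm can still earn, so a single inequality bounds the loss of a step on every
sample path. The proof uses only LP duality and Hoeffding's lemma. It matches or
improves every constant in the theorem, removes the $\log T$ from the
high-probability bound, and covers all discount factors at once.
\end{abstract}

\section{Introduction}

In a restless multi-armed bandit (RMAB), a planner controls $N$ Markov decision
processes, the arms, that share a budget at every step~\cite{whittle}. Exact
planning is PSPACE-hard~\cite{pt}. A natural approximation replaces the random
population of arms by its mean, which turns the problem into a linear program (LP).
Mean-field planning (MFP) solves this LP from the current state, rounds and plays
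the first action, and repeats. The main theorem of Ghosh, Nagaraj, Jain and
Tambe~\cite[Theorem~2]{gnjt} gives explicit bounds on the loss of MFP, without
indexability, mixing or non-degeneracy assumptions.

Their proof has six lemmas. The longest shows that the LP value is Lipschitz in the
start state. It splits the population in two, rescales an optimal solution on one
part, and follows the masses, costs and rewards through the horizon. Three further
lemmas carry the rounding and sampling errors through this estimate.

Our first contribution is a proof in which no solution has to be modified. Those
four lemmas are replaced by one observation about the dual LP
(Lemma~\ref{lm:price}) and one inequality, display~\eqref{eq:step}.

Our second contribution is a slightly stronger statement
(Theorem~\ref{thm:finite}). Its confidence term does not contain $\log T$, and it
allows discounting, so an infinite-horizon bound follows by summing a geometric
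series (Theorem~\ref{thm:infinite}). This also leads to a small correction of the
rounding term in the infinite-horizon bound of~\cite{gnjt}.

\section{Related Work}

\paragraph{Lagrangian Relaxations:}
Putting a price on the budget separates an RMAB into single-arm problems. This idea
is due to Whittle~\cite{whittle}. It was developed for general weakly coupled
problems in~\cite{hawkins,am}, and with one price per period in~\cite{hf,bs}. The
dual LP below is this standard relaxation. That an optimal dual solution is a
supergradient of the LP value is textbook sensitivity
analysis~\cite[Chapter~5]{bt}.

\paragraph{Restless Bandits and Re-Solving:}
The LP behind MFP comes from~\cite{zjw}. Policies that re-solve such an LP are
shown to lose $O(\sqrt N)$ by Gast, Gaujal and Yan~\cite{ggy1,ggy2}, who call them
LP-update, and by Brown and Zhang~\cite{bz} for heterogeneous arms. The analysis
in~\cite{ywy} uses Lipschitz continuity of the LP value with unspecified constants.
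Average rewards are treated under an ergodicity assumption in~\cite{gn,ng}. In
particular, \cite{ng} bounds the ``Jensen gap'' between the LP value at the mean
next state and its average over the random next state, a quantity that we also have
to control. Apart from~\cite{gnjt}, we know of no proof of the explicit bounds
considered here.

The closest work is therefore~\cite{gnjt} itself. From it we keep the LP as a
benchmark and the idea of telescoping the LP value along the trajectory. Our
Lemma~\ref{lm:short} is a form of the classical multinomial estimate that is also
used there; see~\cite[Lemma~1]{ggy1} for the mean and~\cite{weissman} for the
maximum over subsets. The differences are the following:
(i)~a bound on dual prices replaces the construction of a feasible solution;
(ii)~the effects of rounding on the current reward and on the future form one inner
product;
(iii)~convexity replaces the union bound over time; and
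(iv)~no lemma has to be restated for discounted rewards.

\section{Notation and Preliminaries}

The model is that of~\cite{gnjt}. There are $N$ arms divided into $K$ clusters,
finite sets $S$ of states and $A$ of actions, a horizon $T$, and a discount factor
$\gamma\in[0,1]$. An arm of cluster $i$ in state $s$ that receives action $a$ at
time $t$ earns $R_{t,i}(s,a)\in[0,R_{\max}]$, costs $C_{t,i}(s,a)\ge0$, and moves
to state $s'$ with probability $P_{t,i}(s'|s,a)$. Given the past and the current
actions, the arms move independently. The total cost at time $t$ may not exceed
$B_t\ge0$. For every $t,i,s$ there is a \emph{free} action, one of cost zero. The
start state is fixed, and $V^*$ is the largest expected total discounted reward of
any policy that obeys the budgets.

Call $x=(i,s)$ the \emph{type} of an arm. Let $X$ be the set of types and
$d=|X|=K|S|$. Put $r_t(x,a)=\gamma^{t-1}R_{t,i}(s,a)$ and
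$c_t(x,a)=C_{t,i}(s,a)$, and let $P_t(y|x,a)$ be the transition probability
between types. For $\alpha\in\mathbb{R}^{X\times A}$ and $v\in\mathbb{R}^X$ write
\[
(\alpha P_t)(y)=\sum_{x,a}\alpha(x,a)P_t(y|x,a),\qquad
(P_tv)(x,a)=\sum_y P_t(y|x,a)v(y),
\]
so that $\ip{\alpha P_t}{v}=\ip{\alpha}{P_tv}$. Let $\rmu_t(x)$ be the number of
arms of type $x$ at time $t$, and $\ralpha_t(x,a)$ the number of them that receive
action $a$. The conditional mean of $\rmu_{t+1}$ is then $\ralpha_tP_t$. Finally,
\[
h_t=R_{\max}\sum_{\tau=t}^T\gamma^{\tau-1}\qquad(h_{T+1}=0)
\]
bounds what one arm can earn from time $t$ on, and $|z|_+$ denotes the sum of the
positive entries of a vector $z$.

\section{The Mean-Field Method}

\subsection{The Mean-Field LP}

A \emph{plan} from $\mu\in\mathbb{R}_{\ge0}^X$ at time $t$ is a sequence
$\alpha_t,\dots,\alpha_T\in\mathbb{R}_{\ge0}^{X\times A}$ with
\begin{equation}\label{eq:lp}
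\sum_a\alpha_t(\cdot,a)=\mu,\qquad
\sum_a\alpha_\tau(\cdot,a)=\alpha_{\tau-1}P_{\tau-1}\ \ (\tau>t),\qquad
\ip{\alpha_\tau}{c_\tau}\le B_\tau\ \ (\tau\ge t).
\end{equation}
Its value is $\sum_{\tau\ge t}\ip{\alpha_\tau}{r_\tau}$. The plans form a bounded
polytope, which is nonempty because free actions exist. Let $\mV_t(\mu)$ be the
largest value of a plan, and let $\mV_{T+1}=0$.

\subsection{RMAB Policy from the Mean-Field LP}

At time $t$, MFP takes any optimal plan from $\rmu_t$. Let $\malpha_t$ be its first
term. MFP gives action $a$ to $\lfloor\malpha_t(x,a)\rfloor$ arms of type $x$, and
gives a free action to the arms left over. This obeys the budget. We write
$\rV=\sum_t\ip{\ralpha_t}{r_t}$ for the random reward of MFP.

Let $m$ be a constant that bounds the number of leftover arms at every step. Since
$\ralpha_t\ge\lfloor\malpha_t\rfloor$,
\begin{equation}\label{eq:round}
|\malpha_t-\ralpha_t|_+\le m .
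\end{equation}
One can always take $m=d(|A|-1)$, because the number of leftover arms of one type
is both an integer and a sum of $|A|$ fractional parts.

\section{Analysis: Near-Optimality of MFP}

\subsection{Intuition Behind the Proof}

Consider the reward collected so far plus the LP value of the current state. This
quantity starts at $V^*$ or higher and ends at $\rV$. To see how far it can fall in
one step, wait until the next state is revealed and read off the dual prices there.
Each type of arm has a price between zero and the most that one arm can still earn.
So a surplus of arms does no harm, and each missing arm costs at most that amount.
It remains to count the arms that are missing because of rounding or chance.

\subsection{Preliminaries}

We use two textbook facts.
\begin{itemize}
\item \emph{LP duality}~\cite[Chapter~4]{bt}. If the program
$\max\{\ip{p}{z}: Mz=b,\ Gz\le g,\ z\ge0\}$ is feasible and bounded, its value
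equals
$\min\{\ip{b}{v}+\ip{g}{\lambda}: M^{\top}v+G^{\top}\lambda\ge p,\ \lambda\ge0\}$,
and this minimum is attained.
\item \emph{Hoeffding's lemma}~\cite{hoeffding}. If $Z$ takes values in $[0,1]$,
then $\E e^{\theta(\E Z-Z)}\le e^{\theta^2/8}$ for all real $\theta$.
\end{itemize}

\begin{lemma}\label{lm:short}
Let $N$ arms have independent random types, let $Y(x)$ count the arms of type $x$,
and let $D=|\E Y-Y|_+$. Then $\E D\le\frac12\sqrt{dN}$, and
$\E e^{\theta D}\le2^de^{\theta^2N/8}$ for all $\theta\ge0$.
\end{lemma}

\begin{proof}
Each $Y(x)$ is a sum of independent indicators, so its variance is at most its
mean. By Cauchy--Schwarz,
$\E D=\frac12\sum_x\E|Y(x)-\E Y(x)|\le\frac12\sum_x\sqrt{\E Y(x)}\le\frac12\sqrt{dN}$.
Next, $D=\max_{U\subseteq X}(\E Y(U)-Y(U))$, where $Y(U)=\sum_{x\in U}Y(x)$ is a
sum of $N$ independent indicators. By Hoeffding's lemma,
$\E e^{\theta D}\le\sum_U\E e^{\theta(\E Y(U)-Y(U))}\le2^de^{\theta^2N/8}$.
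\end{proof}

\subsection{Analysis}

\begin{theorem}\label{thm:finite}
Let $T<\infty$, $\gamma\in[0,1]$ and $H=\sum_{t=2}^Th_t$. The bound
\[
V^*-\rV\le(h_1+H)\,m+\tfrac12H\Delta
\]
holds
\begin{enumerate}
\item in expectation, with $\Delta=\sqrt{K|S|N}$;
\item with probability at least $1-\delta$, for every $0<\delta<1$, with
$\Delta=\sqrt{2\log(2)K|S|N+2N\log(1/\delta)}$.
\end{enumerate}
In particular, in both senses,
\begin{equation}\label{eq:main}
V^*-\rV\le\frac{T^2R_{\max}}{4}\bigl(\Delta+4K|S||A|\bigr).
\end{equation}
\end{theorem}

Theorem~2 of~\cite{gnjt} is~\eqref{eq:main} for $\gamma=1$, with $5K|S||A|$ in
place of $4K|S||A|$ and $\log(T/\delta)$ in place of $\log(1/\delta)$. The proof
rests on the following lemma.

\begin{lemma}\label{lm:price}
For every $t\le T+1$ and $\mu\ge0$ there are prices $v\in[0,h_t]^X$ such that
\[
\mV_t(\nu)\le\mV_t(\mu)+\ip{\nu-\mu}{v}\qquad\text{for all }\nu\ge0 .
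\]
\end{lemma}

\begin{proof}
For $t=T+1$ take $v=0$. Otherwise, by duality for~\eqref{eq:lp}, $\mV_t(\mu)$ is
the minimum of $\ip{\mu}{v_t}+\sum_{\tau\ge t}\lambda_\tau B_\tau$ over
$\lambda\ge0$ and $v_t,\dots,v_T\in\mathbb{R}^X$ subject to
\[
v_\tau(x)\ge\max_a\,\bigl(r_\tau-\lambda_\tau c_\tau+P_\tau v_{\tau+1}\bigr)(x,a)
\qquad(t\le\tau\le T,\ x\in X),
\]
where $v_{T+1}=0$. Take a minimizer and lower $v_T,\dots,v_t$ in turn until these
constraints are equalities. Each lowering only relaxes the constraints for
$\tau-1$ and cannot raise the objective, so we still have a minimizer. Backward
induction now gives $0\le v_\tau\le h_\tau$: the lower bound comes from a free
action, and the upper bound from $\lambda_\tau c_\tau\ge0$. The constraints do not
involve $\mu$, so the same point is dual feasible for $\nu$. Its objective value
there is $\mV_t(\mu)+\ip{\nu-\mu}{v_t}$, so $v=v_t$ works.
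\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
By linearity, the expected action counts of any policy that obeys the budgets
satisfy~\eqref{eq:lp}, and the value of this plan is the expected reward of the
policy. Hence $V^*\le\mV_1(\rmu_1)$.

Fix a sample path of MFP and a time $t\le T$. Let $v$ be the prices given by
Lemma~\ref{lm:price} for time $t+1$ and the realized state $\rmu_{t+1}$. The plan
chosen at time $t$, without its first term, is a plan from $\malpha_tP_t$. Thus
$\mV_t(\rmu_t)\le\ip{\malpha_t}{r_t}+\mV_{t+1}(\malpha_tP_t)$, and the lemma gives
\begin{equation}\label{eq:step}
\begin{aligned}
\mV_t(\rmu_t)-\mV_{t+1}(\rmu_{t+1})
&\le\ip{\malpha_t}{r_t}+\ip{\malpha_tP_t-\rmu_{t+1}}{v}\\
&=\ip{\ralpha_t}{r_t}+\ip{\malpha_t-\ralpha_t}{r_t+P_tv}
  +\ip{\ralpha_tP_t-\rmu_{t+1}}{v}\\
&\le\ip{\ralpha_t}{r_t}+h_t\,m+h_{t+1}D_{t+1},
\end{aligned}
\end{equation}
where $D_{t+1}=|\ralpha_tP_t-\rmu_{t+1}|_+$. The last line uses~\eqref{eq:round},
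$0\le r_t+P_tv\le h_t$ and $0\le v\le h_{t+1}$. It no longer contains $v$, so the
dependence of $v$ on the next state is harmless. Summing over $t$, we get on every
sample path
\[
V^*-\rV\le(h_1+H)\,m+\sum_{t=2}^Th_tD_t .
\]

Lemma~\ref{lm:short} applies to $D_t$ conditionally on the history up to and
including the actions at time $t-1$. Its two bounds therefore also hold
unconditionally, and the first gives part~1. For part~2 we may assume $H>0$. Let
$\overline D=\sum_{t\ge2}(h_t/H)D_t$. By convexity,
$\E e^{\theta\overline D}\le\sum_{t\ge2}(h_t/H)\,\E e^{\theta D_t}\le2^de^{\theta^2N/8}$.
Markov's inequality with $\theta=2\Delta/N$ gives
\[
\mathbb{P}\bigl[\overline D>\Delta/2\bigr]\le2^de^{-\Delta^2/(2N)}=\delta .
\]
Finally, \eqref{eq:main} follows from $H\le T^2R_{\max}/2$,
$h_1+H\le T^2R_{\max}$ and the choice $m=d(|A|-1)$.
\end{proof}

For an infinite horizon, MFP is run with a finite horizon $T$, and any feasible
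actions are played afterwards. Now $V^*$ and $\rV$ count the rewards of all steps.
The next result is derived from Theorem~\ref{thm:finite} in
Appendix~\ref{app:infinite}.

\begin{theorem}\label{thm:infinite}
Let $\gamma<1$, let $\Delta$ be as in either part of Theorem~\ref{thm:finite}, and
let $T\ge2N/\Delta$. Then, in the sense of that part, the infinite-horizon rewards
satisfy
\[
V^*-\rV\le\frac{R_{\max}\,(2m+\gamma\Delta)}{2(1-\gamma)^2}.
\]
\end{theorem}

Theorem~3 of~\cite{gnjt} assumes $T\ge2N/\Delta+1$. Its bound has $\log(N/\delta)$
in place of $\log(1/\delta)$, and $(2-\gamma)K|S||A|$ in place of $2m$. It thus
follows from Theorem~\ref{thm:infinite} whenever $m\le d|A|/2$. This covers
$|A|\le2$. It also covers any number of actions if the LP solver returns a vertex.
With many actions and arbitrary optimal solutions, the coefficient $2-\gamma$ can
be too small. Appendix~\ref{app:rounding} proves the last two claims.

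\section{Conclusions}

The near-optimality of MFP comes down to the fact that the dual price of an arm
lies between zero and what one arm can still earn. Evaluating each plan at the
prices of the following step turns this fact into a bound on every sample path.
The expected, high-probability and discounted guarantees are all read off from
that bound.

\appendix

\section{Sub-Optimality Upper Bound for Infinite Horizon}\label{app:infinite}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
Let $g_t=R_{\max}\gamma^{t-1}/(1-\gamma)$, so that $h_t=g_t-g_{T+1}$. Then
\[
h_1+H\le\frac{R_{\max}}{(1-\gamma)^2},\qquad
H=\sum_{t=2}^{T+1}(g_t-g_{T+1})\le\frac{\gamma R_{\max}}{(1-\gamma)^2}-Tg_{T+1}.
\]
After time $T$ every policy earns between $0$ and $Ng_{T+1}$. By
Theorem~\ref{thm:finite}, the loss is therefore at most the claimed bound plus
$(N-T\Delta/2)\,g_{T+1}$, and this extra term is not positive.
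\end{proof}

\section{The Rounding Term for Infinite Horizon}\label{app:rounding}

This appendix serves only the comparison with~\cite[Theorem~3]{gnjt}. It is not
used in the proofs of Theorems~\ref{thm:finite} and~\ref{thm:infinite}.

\paragraph{Vertex solutions:}
If MFP always picks a vertex of the polytope~\eqref{eq:lp}, then one can take
$m=d$, which is at most $d|A|/2$ for $|A|\ge2$. To see this, suppose that $k$ types
are occupied at time $t$. Consider vectors $z$ supported on the positive entries of
$\malpha_t$ with
\[
\sum_az(x,a)=0\ \text{ for each occupied }x,\qquad \ip{z}{c_t}=0,\qquad zP_t=0 .
\]
The first $k$ equations force the entries of $zP_t$ to sum to zero, so the system
has rank at most $k+d$. A nonzero solution would give two plans with first terms
$\malpha_t\pm\epsilon z$, for small $\epsilon>0$, and unchanged later terms. This
is impossible at a vertex. Hence $\malpha_t$ has at most $k+d$ positive entries. An
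occupied type with $p$ positive entries has at most $p-1$ leftover arms, so at most
$d$ arms are left over in total.

\paragraph{Arbitrary optimal solutions:}
The proof of~\cite[Lemma~5]{gnjt} charges each leftover arm $1$ in
$\ell_1$-distance, although misplacing an arm changes two coordinates. The
finite-horizon bound has enough slack to absorb this factor, as~\eqref{eq:main}
shows. The infinite-horizon bound does not.

\begin{example}
Take one cluster, $S=\{1,2,\mathrm{out}\}$, $A=\{0,1,\dots,L\}$ and $\gamma=0.9$.
Action $0$ is free, earns nothing, and sends the arm to $\mathrm{out}$. Every other
action costs $1$, leaves the state unchanged, and earns $1$ in states $1,2$ and
nothing in $\mathrm{out}$. Start with $30(L-1)$ arms in each of the states $1,2$,
and let $B_t=N=60(L-1)$.

Every plan that avoids action $0$ in states $1,2$ is optimal. When one of these
states holds $n\ge L-1$ arms, the solver may thus put mass $1-1/L$ on each of the
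actions $1,\dots,L$, and add the remaining integer mass $n-(L-1)$ to action $1$.
Rounding then discards $2(L-1)$ arms at each of the first $30$ steps. For $T\ge30$
the loss is, with certainty,
\[
\frac{2(L-1)(1-\gamma^{30})}{(1-\gamma)^2}\ge\frac{1.9\,(L-1)}{(1-\gamma)^2}.
\]
For fixed $\delta$, both bounds of~\cite[Theorem~3]{gnjt} equal
$(1.65L+o(L))/(1-\gamma)^2$ here, so they fail for large $L$.
Theorem~\ref{thm:infinite} shows that they hold for every choice of optimal
solutions once $2-\gamma$ is replaced by $2$.
\end{example}

\end{document}
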